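\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ttl}[1]{\mbox{}\textup{\textbf{(#1):}}}

\begin{document}

\begin{abstract}
Tabuada and Gharesifard proved that deep residual networks, modeled as control systems, approximate every continuous map $\R^n\to\R^n$ uniformly on compact sets with $2n+1$ neurons per layer. We turn this into a two-sided estimate: for every Lipschitz activation function that is not affine, the least sufficient number of neurons lies between $\frac53n-o(n)$ and $2n$. The new part is the lower bound; for general $n$, the best one we know of in the literature is $n+1$. Our bound holds for every continuous injective encoder and for nonlinear read-outs of any fixed size, and below it the approximable maps are nowhere dense. It also holds for feedforward networks with a continuous monotone activation function, such as the ReLU. The maps that cannot be approximated come from double covers of framed manifolds, which we construct using the Kahn--Priddy map and the nilpotence theorem.
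\end{abstract}

\title[Universal approximation width of deep residual networks]{Universal approximation width of deep residual networks\\via stable homotopy theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

A residual network whose many layers each make a small update behaves like a differential equation steered by the weights. This makes control theory a natural tool for deciding which functions such a network can approximate. It also exposes a constraint: distinct trajectories never meet, so the network is injective up to its final read-out. If the target function sends two inputs to the same output, the network has to keep them apart in coordinates that the read-out discards.

The number of discarded coordinates that are needed depends on the norm. In $L^p$ with $p<\infty$ errors can be confined to a set of small measure, and for $n\ge2$ no such coordinates are needed~\cite{LLS}. In the uniform norm every point counts, and the question becomes topological. We show that almost $2n/3$ of them are unavoidable for maps from $\R^n$ to $\R^n$.

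\subsection{Related work}
Our starting point is the main result of Tabuada and Gharesifard~\cite[Corollary 5.2]{TG}. It states that, for $n>1$, width $2n+1$ suffices for uniform approximation with a linear encoder and a linear read-out. The activation function is assumed to be monotone and Lipschitz, and it or one of its derivatives must be an injective solution of a quadratic differential equation. No lower bound is proved there. Width $2n$ can be reached by storing the input in $n$ neurons and accumulating the output in $n$ others. Versions of this device appear in~\cite{HS,KL} for feedforward networks and in~\cite{ZGUA} for neural differential equations. For results on which diffeomorphisms neural flows can approximate, see~\cite{CT}.

Much less is known about necessity. Hwang~\cite{Hw} identified the minimal width of leaky ReLU networks with the least dimension in which every continuous map is a uniform limit of projected embeddings. Lower bounds for this dimension apply to flows as well. For maps $\R^n\to\R^n$ with general $n$, the best one we know of is $n+1$, see~\cite{Jo,RCG}. Hwang obtained the value $4$ for $n=2$ from the double cover of the circle. Chu and Weinkove~\cite{CW} recently obtained $2n$ for $n\in\{2,3,4,7,8\}$ from the cover $S^{n-1}\to\RP^{n-1}$ and an immersion of $\RP^{n-1}$ in $\R^n$. One can try smaller projective spaces in other dimensions, but this cannot lead beyond $\frac32n+O(\log n)$, because an immersion of $\RP^k$ requires dimension at least $2k-O(\log k)$~\cite{Da}.

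We take from~\cite{Hw,CW} the idea of using a double cover as the target. In topology, the role of double covers and of stable equivariant maps in approximation by embeddings is well established; see Akhmetiev and Melikhov~\cite{AM}, from whom Definition~\ref{def:sep} is adapted. What we add is a family of covers that are much harder to separate than projective spaces fitting in the same $\R^n$. The torsion estimate behind their construction follows an idea of Burklund~\cite[Appendix B]{BHS}.

\subsection{Contributions}
We prove that universal approximation requires width $\frac53n-o(n)$ (Theorem~\ref{thm:main}). The proof uses nothing about the network except injectivity. The bound therefore survives any change of vector field or injective encoder. We show that it also survives when the linear read-out is replaced by a trainable nonlinear one of fixed size, and that it concerns an open and dense set of targets.

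We combine this with an elementary construction of width $2n$, for which we claim no originality. The result is Corollary~\ref{cor:width}, which contains the theorem of~\cite{TG}, applies to all non-affine Lipschitz activation functions, and determines the optimal width up to a factor $\frac65+o(1)$. The same two-sided estimate follows for ReLU feedforward networks. We do not determine the optimal width exactly.

\section{Residual networks as control systems}

A residual network of width $m$ is a composition of layers
\begin{equation}\label{eq:layer}
x\mapsto x+S\Sigma(Wx+b),\qquad x\in\R^m,
\end{equation}
where $S,W\in\R^{m\times m}$, $b\in\R^m$, and $\Sigma$ applies a Lipschitz activation function $\sigma:\R\to\R$ to each coordinate. As in~\cite{TG}, we model the limit of many small layers by the control system
\begin{equation}\label{eq:system}
\dot x(t)=s(t)\Sigma(W(t)x(t)+b(t)),
\end{equation}
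with a piecewise continuous input $(s,W,b):[0,\tau]\to\R\times\R^{m\times m}\times\R^m$. Each input defines a flow $\phi^\tau:\R^m\to\R^m$, which is a homeomorphism. Euler's method approximates $\phi^\tau$, uniformly on compact sets, by compositions of layers~\eqref{eq:layer}. For small time steps these layers satisfy $\|S\|\|W\|\operatorname{Lip}(\sigma)<1$ and are therefore injective. Both of our bounds thus apply to such discrete networks as well.

\section{Problem formulation}

We write $|\cdot|$ for the Euclidean norm, $D^n$ and $B^n$ for the closed and open unit balls of $\R^n$, and $\|f\|_{L^\infty(E)}=\sup_{x\in E}|f(x)|$.

\begin{problem}\ttl{Optimal width}\label{prob:width}
Find the least integer $m=w_\sigma(n)$ with the following property. For every continuous $f:\R^n\to\R^n$, compact $E\subset\R^n$ and $\varepsilon>0$, there are a linear injection $\alpha:\R^n\to\R^m$, a linear map $\beta:\R^m\to\R^n$ and a flow $\phi^\tau$ of~\eqref{eq:system} such that
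\[
\|f-\beta\circ\phi^\tau\circ\alpha\|_{L^\infty(E)}\le\varepsilon .
\]
\end{problem}

One may hope to save neurons by making $\alpha$ and $\beta$ nonlinear. Some restriction on $\beta$ is then needed, since otherwise we could take $\beta=f$. The following one excludes only read-outs of unbounded complexity. We refer to~\cite{vdD} for o-minimal structures.

\begin{definition}\ttl{Tame read-outs}
A family $\{\beta_\theta\}_{\theta\in\Theta}$ of maps $\R^m\to\R^n$, where $\Theta$ is a subset of a Euclidean space, is \emph{tame} if $(\theta,z)\mapsto\beta_\theta(z)$ is continuous and definable in an o-minimal expansion of the real field.
\end{definition}

The linear maps form a tame family, as do the polynomial maps of bounded degree. The real exponential field is o-minimal~\cite{Wi}. Hence the feedforward networks of any fixed architecture, with ReLU, logistic, hyperbolic tangent or soft plus activation and with arbitrary weights, also form a tame family. The architecture may depend on $n$ in any way.

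\begin{problem}\ttl{Nonlinear encoders and read-outs}\label{prob:tame}
How small can $m$ be in Problem~\ref{prob:width} if $\alpha$ may be any continuous injection and $\beta$ ranges over a tame family fixed in advance?
\end{problem}

\section{Double covers that are hard to separate}\label{sec:covers}

Let $\Mt\to M$ be a double cover of a closed smooth manifold, and let $x\mapsto\bar x$ be its deck involution. We call a map $\Psi$ from $\Mt\times D^n$ or $\Mt\times S^{n-1}$ to a vector space \emph{odd} if $\Psi(\bar x,-a)=-\Psi(x,a)$.

\begin{definition}\ttl{Separability}\label{def:sep}
Let $k\ge1$. The cover is \emph{$k$-separable} if, for some $n\ge1$, there is a continuous odd map
\[
\Psi:\Mt\times D^n\to(\R^n\times\R^k)\setminus\{0\}
\]
such that $\Psi(x,a)=(a,0)$ whenever $|a|=1$.
\end{definition}

For example, suppose that a continuous map $h:\Mt\to\R^k$ satisfies $h(x)\ne h(\bar x)$ for all $x$. Then $\Psi(x,a)=(a,(1-|a|)(h(x)-h(\bar x)))$ has the required properties. Later, $h$ will stand for the discarded neurons, and the variable $a$ will absorb the approximation error.

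\begin{theorem}\ttl{Hard covers in codimension two}\label{thm:covers}
There is a function $\kappa(N)=\frac43N-o(N)$ such that, for every $N\ge3$, there are a closed stably parallelizable manifold $M$ of dimension $2N-1$ and a double cover $\Mt\to M$ with the following properties:
\begin{enumerate}
\item $\Mt\times\R^2$ embeds smoothly in $\R^{2N+1}$;
\item if the cover is $k$-separable, then $k\ge\kappa(N)$.
\end{enumerate}
\end{theorem}

The idea is that a $k$-separable cover defines a bordism class of order at most $2^{k/2+1}$, and we can construct a class of order $2^{2N/3-o(N)}$. We first recall the tools that are needed; general references are~\cite{Ad,Ra}.

We denote the sphere spectrum by $\Sph$ and identify pointed spaces with their suspension spectra, so that $\pi_*$ means stable homotopy in this section. Cohomology has coefficients in $\F$. We write $\Omega_d(Y)$ for the bordism group of closed stably framed $d$-manifolds with a map to $Y$. By the Pontryagin--Thom theorem, $\Omega_d(Y)=\pi_d(Y_+)$. For pointed $Y$ there is a natural stable splitting $Y_+\simeq\Sph\vee Y$. In particular, $\pi_d(Y\wedge Z)$ is a natural direct summand of $\Omega_d(Y\times Z)$.

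Let $P=\RP^\infty$, the classifying space for double covers. We use the following three facts.

\begin{itemize}
\item[(F1)] The transfer $\tr:P_+\to\Sph$ induces the map $\Omega_d(P\times Z)\to\Omega_d(Z)$ that replaces a manifold by its double cover. Let $\lambda:P\to\Sph$ be its restriction to the summand $P$, known as the Kahn--Priddy map, and let $R$ be the cofiber of $\lambda$. Then $Sq^i$ is nonzero on $H^0(R)$ for every $i\ge2$; see~\cite{KP} and~\cite[Section 1.5]{Ra}. (The cofiber of $\tr$ is the suspended Thom spectrum of the negative of the tautological line bundle, all of whose Stiefel--Whitney classes are nonzero. It differs from $R$ by one cell of dimension $1$.)
\item[(F2)] The identity map of $\RP^{2j}$ is stably annihilated by $2^{j+1}$. Indeed, by Toda~\cite{To} its stable order is $2^\varphi$, where $\varphi\le j+1$ is the number of integers in $[1,2j]$ congruent to $0,1,2$ or $4$ modulo $8$.
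\item[(F3)] Let $Q_i$ be the Milnor primitive of degree $2^{i+1}-1$ in the Steenrod algebra $A$, and let $\Lambda$ be the exterior algebra on $Q_0=Sq^1$ and $Q_1=Sq^1Sq^2+Sq^2Sq^1$. A bounded below $\Lambda$-module is free if its homology groups with respect to the differentials $Q_0$ and $Q_1$ both vanish~\cite{AdM}. Since $\Lambda$ is a Hopf algebra, the tensor product of a free $\Lambda$-module with any $\Lambda$-module is free.
\end{itemize}

The proof also uses Lemmas~\ref{lem:exponent} and~\ref{lem:embed}, which are proved in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:covers}]
Let $Z=\CP^{N-1}$ and let $\gamma:S^{2N-1}\to Z$ be the Hopf map, whose mapping cone is $\CP^N$. In Steps 1--3 all spectra are localized at $2$.

\textbf{Step 1: The Hopf map has large order.}
Suppose that $2^v\gamma=0$. Then $c2^v\gamma$ is stably null before localization for some odd integer $c$, so there is a stable map $S^{2N}\to\CP^N$ of degree $c2^v$ on the top cell. Pull back the reduced $K$-theory class of the tautological complex line bundle along this map. The Chern character of the pullback evaluates to $\pm c2^v/N!$ on $S^{2N}$, and this is an integer by Bott's integrality theorem. The exponent of $2$ in $N!$ is $N$ minus the number of ones in the binary expansion of $N$. Hence
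\begin{equation}\label{eq:order}
2^v\gamma=0\quad\Longrightarrow\quad v\ge N-\log_2N-1.
\end{equation}

\textbf{Step 2: Comparison of $R$ with ordinary homology.}
The spectrum $R$ is connective and $\pi_0R=\Z_{(2)}$. Let $C$ be the cofiber of the Postnikov section $R\to H\Z_{(2)}$. We claim that $H^*(C)$ is free over $\Lambda$. Freeness of this kind is known from the study of symmetric products of spheres~\cite{We}; we check it directly.

The cohomology of $R$ has a basis $y_0,y_2,y_3,y_4,\dots$, indexed by degree. For $i\ge2$, the class $y_i$ comes from the generator of $H^{i-1}(P)$, so that
\[
Q_0y_i=(i-1)y_{i+1},\qquad Q_1y_i=(i-1)y_{i+3}.
\]
By (F1) we have $Sq^iy_0=y_i$ for $i\ge2$. Therefore $Q_0y_0=0$ and $Q_1y_0=Sq^1y_2=y_3$. It follows that the $Q_0$-homology of $H^*(R)$ is spanned by $y_0$ and that its $Q_1$-homology is zero.

The module $H^*(H\Z_{(2)})=A/ASq^1$ has the same two homology groups. Indeed, its dual is $\F[\zeta_1^2,\zeta_2,\zeta_3,\dots]$, where $Q_0$ and $Q_1$ act as the derivations $\zeta_i\mapsto\zeta_{i-1}^2$ and $\zeta_i\mapsto\zeta_{i-2}^4$ for $i\ge2$, with $\zeta_0=1$, and both annihilate $\zeta_1^2$. The first is a Koszul complex with homology $\F$ in degree zero. The second is acyclic because $1$ is a boundary.

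By (F1), the map $A/ASq^1\to H^*(R)$, $1\mapsto y_0$, is onto, so its kernel is $H^*(C)$. This map induces isomorphisms on $Q_0$-homology and on $Q_1$-homology. The claim follows from the long exact sequences and (F3).

\textbf{Step 3: A multiple of the Hopf map is a transfer.}
By Step 2, the cohomology of $C\wedge\CP^N$ is free over $\Lambda$. Lemma~\ref{lem:exponent} gives an integer
\[
e=e(2N)=\tfrac13N+o(N)
\]
such that $2^e\pi_{2N}(C\wedge\CP^N)=0$. Hence $2^e$ times the fundamental class in $\pi_{2N}(H\Z_{(2)}\wedge\CP^N)$ lifts to $\pi_{2N}(R\wedge\CP^N)$. In the exact sequence
\[
\pi_{2N}(R\wedge\CP^N)\longrightarrow\pi_{2N}(R\wedge S^{2N})=\Z_{(2)}\longrightarrow\pi_{2N-1}(R\wedge Z),
\]
the first map sends this lift to $2^e$. Up to sign, the second sends $1$ to the image of $\gamma$ under $\Sph\wedge Z\to R\wedge Z$. So $2^e\gamma$ maps to zero in $\pi_{2N-1}(R\wedge Z)$. By the definition of $R$, there is a class
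\begin{equation}\label{eq:xi}
\xi\in\pi_{2N-1}(P\wedge Z)\qquad\text{with}\qquad(\lambda\wedge1)_*\xi=2^e\gamma .
\end{equation}

\textbf{Step 4: The manifold.}
The reduced integral homology groups of $P\wedge Z$ are finite $2$-groups, and hence so are its stable homotopy groups. They are unchanged by localization, and we may regard $\xi$ as an element of $\Omega_{2N-1}(P\times Z)$. The image of its transfer in $\Omega_{2N-1}(\CP^N)$ has order a power of $2$. This image vanishes after localization at $2$, by~\eqref{eq:xi} and because $\gamma$ is null in $\CP^N$. It is therefore zero. Lemma~\ref{lem:embed} now provides a representative $M\to P\times Z$ of $\xi$ whose double cover satisfies (1).

\textbf{Step 5: Separability bounds the order of $\xi$.}
Suppose that $\Psi=(\Psi_1,\Psi_2)$ is as in Definition~\ref{def:sep}. Let $\ell$ be the real line bundle associated with the cover. The quotient
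\[
T=(\Mt\times D^n)/\big((x,a)\sim(\bar x,-a)\big)
\]
is the disc bundle of $n\ell=\ell\oplus\dots\oplus\ell$; let $p:T\to M$ be its projection. By oddness, $\Psi_1$ and $\Psi_2$ are sections of $p^*(n\ell)$ and $p^*(k\ell)$. They have no common zero, and $\Psi_1$ equals the tautological section $(x,a)\mapsto a$ on $\partial T$.

Replace $\Psi_1$ by a uniformly close smooth section that is transverse to zero. By compactness it still has no common zero with $\Psi_2$, and the linear homotopy from it to the tautological section has no zeros on $\partial T$. Its zero set $M'$ is a closed manifold, and along $M'$ we have
\[
TM'\oplus p^*(n\ell)\cong p^*TM\oplus p^*(n\ell).
\]
Adding a fixed stable inverse of $n\ell$ to both sides gives a stable framing of $M'$. Now make the homotopy transverse to zero, keeping its ends fixed. The same construction frames its zero set, which is a bordism over $M$ from $p:M'\to M$ to the identity of $M$ with its original framing. Thus $M'\to M\to P\times Z$ also represents $\xi$.

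On $M'$, the section $\Psi_2$ embeds $p^*\ell$ in the trivial bundle of rank $k$. The map $M'\to P$ is therefore homotopic to a map into $\RP^{k-1}\subset\RP^{2j}$, where $j=\lfloor k/2\rfloor$. By naturality of the splitting, $\xi$ lies in the image of $\pi_{2N-1}(\RP^{2j}\wedge Z)$. By (F2) we get $2^{j+1}\xi=0$, and then $2^{j+1+e}\gamma=0$ by~\eqref{eq:xi}. Finally,~\eqref{eq:order} yields
\[
k\ \ge\ 2j\ \ge\ \kappa(N):=2N-2e(2N)-2\log_2N-4=\tfrac43N-o(N).\qedhere
\]
\end{proof}

\section{Approximation capabilities of narrow ResNets}

\subsection{Width estimates}

Our main result concerns all continuous injections into $\R^m$, and in particular all maps $\phi^\tau\circ\alpha$. It gives a lower bound for both Problem~\ref{prob:width} and Problem~\ref{prob:tame}.

\begin{theorem}\ttl{Five thirds of the dimension is necessary}\label{thm:main}
There is a function $\mu(n)=\frac53n-o(n)$ with the following property. Let $m<\mu(n)$, let $E\subset\R^n$ be a compact set with nonempty interior, and let $\mathcal B$ be a tame family of maps $\R^m\to\R^n$. Then
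\begin{equation}\label{eq:class}
\{\beta\circ G\mid\beta\in\mathcal B,\ G:E\to\R^m\text{ continuous and injective}\}
\end{equation}
is nowhere dense in $C(E,\R^n)$ for the uniform norm.
\end{theorem}

The function $\mu$ does not depend on $\mathcal B$. The targets that cannot be approximated form an open dense set, so they include polynomial maps.

\begin{corollary}\ttl{Universal approximation with nearly optimal width}\label{cor:width}
Let $\sigma$ be Lipschitz and not affine. Then, for every $n\ge1$,
\[
\tfrac53n-o(n)=\mu(n)\ \le\ w_\sigma(n)\ \le\ 2n .
\]
\end{corollary}

\begin{corollary}\ttl{Feedforward networks}\label{cor:mlp}
Suppose that feedforward networks of width at most $m$ and arbitrary depth, with a continuous monotone activation function, are dense in $C([0,1]^n,\R^n)$. Then $m\ge\mu(n)$. For the ReLU, the least such $m$ lies between $\frac53n-o(n)$ and $2n$.
\end{corollary}

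\subsection{Technical proofs}

We first turn the covers of Section~\ref{sec:covers} into target functions. In the next statement $F$ plays the role of a fiber of the read-out. For a linear surjection one can take $F=\R^{m-n}$.

\begin{proposition}\ttl{Approximation forces separability}\label{prop:target}
Let $\Mt\to M$ be the cover of Theorem~\ref{thm:covers} and let $n\ge2N+1$. There are a continuous map $f_0:D^n\to\R^n$ with $|f_0|\le\frac12$ and a number $\varepsilon_0\in(0,\frac12)$ with the following property. Suppose that $F$ is a topological space and that
\[
(g,h):D^n\to B^n\times F,\qquad\iota:B^n\times F\to\R^m
\]
are continuous injections with $\|g-f_0\|_{L^\infty(D^n)}\le\varepsilon_0$. Then the cover is $k$-separable for $k=\max\{1,m-n\}$.
\end{proposition}

\begin{proof}
Put $d=n-2N+1\ge2$. By Theorem~\ref{thm:covers}(1), we can identify $\Mt\times\R^d$ with an open set $U\subset B^n$, and $\Mt$ with $\Mt\times\{0\}$. Hirsch's theorem~\cite{Hi} states that a stably parallelizable manifold immerses in Euclidean space with codimension one and trivial normal bundle. Hence $M\times\R^d$ immerses in $\R^n$, and so in the open ball of radius $\frac12$. Composing with the cover gives a local diffeomorphism $\psi:U\to\frac12B^n$ with $\psi(\bar x)=\psi(x)$ for $x\in\Mt$.

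The map $(x,y)\mapsto(x,\psi(y)-\psi(x))$ is a local diffeomorphism $\Mt\times U\to\Mt\times\R^n$. It sends the compact set of pairs $(x,x)$ bijectively onto $\Mt\times\{0\}$, so it is invertible near this set. For small $r\in(0,\frac12)$ we obtain a continuous map $u:\Mt\times D^n\to U$ with
\[
u(x,0)=x,\qquad\psi(u(x,a))=\psi(x)+ra .
\]
Set $v(x,a)=u(\bar x,-a)$. For small $r$, the points $u(x,a)$ and $v(x,a)$ are uniformly close to $x$ and $\bar x$, so we may assume that they are always distinct. Let $f_0$ be a continuous extension to $D^n$, bounded by $\frac12$, of the restriction of $\psi$ to the compact image of $u$. Omitting the arguments of $u$ and $v$, we have
\begin{equation}\label{eq:uv}
f_0(u)=\psi(x)+ra,\qquad f_0(v)=\psi(x)-ra .
\end{equation}
We take $\varepsilon_0=r/2$.

Now let $g,h,\iota$ be given. After composing $\iota$ with an inclusion we may assume that $m=n+k$. Define
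\[
\Psi(x,a)=\iota(g(u),h(u))-\iota(g(v),h(v))\in\R^{n+k}.
\]
This map is odd because $(x,a)\mapsto(\bar x,-a)$ exchanges $u$ and $v$. It has no zeros because $u\ne v$. We deform its restriction to $\Mt\times S^{n-1}$ in four stages, through odd maps without zeros.
\begin{enumerate}
\item Replace $h(y)$ by $h(ty)$, with $t$ going from $1$ to $0$. For $|a|=1$, equation~\eqref{eq:uv} gives $|g(u)-g(v)|\ge2r-2\varepsilon_0>0$. Since $\iota$ is injective, no zero appears. We arrive at $\iota_0(g(u))-\iota_0(g(v))$, where $\iota_0=\iota(\cdot,h(0))$ is injective on $B^n$.
\item Deform $g$ linearly to $f_0$. The values stay in $B^n$ and the same estimate applies. We arrive at $\iota_0(\psi(x)+ra)-\iota_0(\psi(x)-ra)$.
\item Replace $\psi(x)$ by $t\psi(x)$, with $t$ going from $1$ to $0$. We arrive at $\iota_0(ra)-\iota_0(-ra)$, an odd map $S^{n-1}\to\R^{n+k}\setminus\{0\}$ that does not depend on $x$.
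\item Since $k\ge1$, the space $\R^{n+k}\setminus\{0\}$ is $(n-1)$-connected. By induction over the cells of $\RP^{n-1}$, any two odd maps from $S^{n-1}$ to this space are homotopic through odd maps. We arrive at $(a,0)$.
\end{enumerate}
Inserting this deformation in a collar of the boundary of $\Mt\times D^n$ gives a map as in Definition~\ref{def:sep}.
\end{proof}

We say that $\beta:\R^m\to\R^n$ is \emph{trivial over} a set $O\subset\R^n$ if there are a space $F$, possibly empty, and a homeomorphism $O\times F\to\beta^{-1}(O)$ under which $\beta$ becomes the first projection.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=\lfloor(n-1)/2\rfloor$. Put $\mu(n)=n+\kappa(N)$ if $N\ge3$ and $\kappa(N)>1$, and put $\mu(n)=0$ for the finitely many remaining $n$. Then $\mu(n)=\frac53n-o(n)$, and $m<\mu(n)$ implies
\begin{equation}\label{eq:small}
\max\{1,m-n\}<\kappa(N).
\end{equation}
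Take $f_0$ and $\varepsilon_0$ from Proposition~\ref{prop:target}. Given $f_1\in C(E,\R^n)$ and $\eta>0$, it suffices to find a map $f$ within $3\eta$ of $f_1$ that is not in the closure of~\eqref{eq:class}.

Choose an open ball $O\subset E$ and a point $c\in\R^n$ such that $|f_1-c|\le\eta$ on $O$. By Lemma~\ref{lem:tame}, there are $\delta\in(0,\eta)$ and points $c_1,\dots,c_J$ within $\eta$ of $c$ such that each $\beta\in\mathcal B$ is trivial over at least one of the balls $c_i+\delta B^n$. Choose affine embeddings $\chi_1,\dots,\chi_J:D^n\to O$ with disjoint images, and define $f$ on these images by
\[
f\circ\chi_i=c_i+\delta f_0 .
\]
There we have $|f-f_1|\le3\eta$. By Tietze's theorem, $f$ extends continuously to $E$ with the same bound.

Suppose that $\|f-\beta\circ G\|_{L^\infty(E)}\le\delta\varepsilon_0$ for some $\beta\in\mathcal B$ and some continuous injection $G$. For a suitable $i$ there is a homeomorphism
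\[
\iota:B^n\times F\to\beta^{-1}(c_i+\delta B^n)\subset\R^m,\qquad\beta(\iota(y,z))=c_i+\delta y .
\]
The map $g=(\beta\circ G\circ\chi_i-c_i)/\delta$ is within $\varepsilon_0$ of $f_0$, so it takes values in $B^n$. Hence $\iota^{-1}\circ G\circ\chi_i$ is defined on all of $D^n$, and it is a continuous injection of the form $(g,h)$. By Proposition~\ref{prop:target}, the cover is $\max\{1,m-n\}$-separable. In view of~\eqref{eq:small}, this contradicts Theorem~\ref{thm:covers}(2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
The lower bound is Theorem~\ref{thm:main} for the family of linear maps, with $G=\phi^\tau\circ\alpha$.

For the upper bound, write the state as $(y,z)\in\R^n\times\R^n$, and let $\alpha(y)=(y,0)$ and $\beta(y,z)=z$. Let $\mathbf 1$ denote a vector of ones and $\mathbf e_i$ a standard basis vector. Fix $i\le n$, $\omega\in\R^n$ and $c,\theta\in\R$. For $t\in[0,1]$ apply the input
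\[
s=c,\qquad W=\mathbf e_{n+i}\,(\omega^T,0),\qquad b(t)=\big(\theta-ct\sigma(0)\,\omega^T\mathbf 1\big)\mathbf e_{n+i}.
\]
Every coordinate other than $z_i$ moves with velocity $c\sigma(0)$. The bias cancels the effect of this motion on $\omega^Ty$, so $z_i$ moves with the constant velocity $c\sigma(\omega^Ty(0)+\theta)$. Next apply $(s,W,b)=(-c,0,0)$ for one unit of time. The resulting flow is
\[
(y,z)\mapsto\big(y,\ z+c\,\sigma_0(\omega^Ty+\theta)\,\mathbf e_i\big),\qquad\sigma_0=\sigma-\sigma(0).
\]
By concatenating such inputs, we can make each component of $\beta\circ\phi^\tau\circ\alpha$ an arbitrary linear combination of functions $\sigma_0(\omega^Ty+\theta)$. Since $\sigma_0$ is Lipschitz and not affine, it is not a polynomial. These combinations are therefore dense in $C(E,\R)$ for every compact $E$, by~\cite{LLPS}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mlp}]
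Suppose that $m<\mu(n)$. Then $\mu(n)>n$, so we may also assume $m\ge n$. Pad the affine maps of the network with zeros so that they act on $\R^m$, and perturb them to be invertible. Add to the activation function a small linear term that makes it strictly monotone. As the perturbations tend to zero, this exhibits the network as a uniform limit on $[0,1]^n$ of maps $\beta\circ G$, with $G$ a continuous injection into $\R^m$ and $\beta$ a coordinate projection; see~\cite[Section 5]{CW}. By Theorem~\ref{thm:main}, such limits are not dense. The upper bound for the ReLU is due to Hanin and Sellke~\cite{HS}.
\end{proof}

\section{Outlook}

The optimal width for uniform approximation by flows is now confined, asymptotically, to the interval from $\frac53n$ to $2n$. A fixed nonlinear read-out cannot bring it below this interval. The constant has a simple origin. The order of the Hopf map would force almost $n$ discarded neurons, and we lose about $n/3$ of them when we write a multiple of that map as a transfer. We do not know whether $\liminf w_\sigma(n)/n$ equals $\frac53$. Our error term comes from the nilpotence theorem and is not explicit, so the result gives no numerical information for small $n$. Finally, layers~\eqref{eq:layer} with large weights need not be injective, and networks with arbitrarily many such layers are not covered by the lower bound.

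\section{Appendix}

We prove here the three lemmas used above. The first relies on a strong form of the nilpotence theorem~\cite{DHS}, due to Hopkins and Smith; a proof is given in~\cite[Section 3]{Ma}. Work at the prime $2$, and let $I$ be the fiber of the unit map from $\Sph$ to the Brown--Peterson spectrum $BP$. The statement is the following.
\begin{itemize}
\item[(N)] There is a function $\rho(t)=o(t)$ such that, for every connective $2$-local spectrum $X$, the map $I^{\wedge\rho(t)}\wedge X\to X$ is zero on $\pi_t$.
\end{itemize}
Deducing linear estimates from (N) by comparing two Adams filtrations is the approach of~\cite[Appendix B]{BHS}.

\begin{lemma}\ttl{A torsion bound of slope one sixth}\label{lem:exponent}
Let $e(t)=\lfloor t/6\rfloor+\rho(t)$. If $X$ is a connective $2$-local spectrum of finite type and $H^*(X)$ is free over $\Lambda$, then $2^{e(t)}\pi_tX=0$.
\end{lemma}

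\begin{proof}
Call a spectrum \emph{good} if it satisfies the hypotheses on $X$. If $Y$ is good, then so is $I\wedge Y$, by (F3). Let $\bar H$ be the fiber of $\Sph\to H\F$, and write $Y_s=\bar H^{\wedge s}\wedge Y$ for the canonical Adams tower of $Y$.

\textbf{Claim:} If $Y$ is good and $s>t/6$, then $\pi_t(BP\wedge Y_s)\to\pi_t(BP\wedge Y_{s-1})$ is zero.

Assume the claim, and let $x\in\pi_tX$ and $e=e(t)$. The degree two map of $\Sph$ factors through $\bar H$, so $2^ex$ lifts to $\pi_t(X_e)$. Suppose that it lifts to $\pi_t(I^{\wedge j}\wedge X_{e-j})$ for some $j<\rho(t)$. Then $e-j>t/6$, and the claim applies to $Y=I^{\wedge j}\wedge X$. It shows that the image of the lift in $\pi_t(I^{\wedge j}\wedge X_{e-j-1})$ vanishes after smashing with $BP$. This image therefore lifts to $\pi_t(I^{\wedge(j+1)}\wedge X_{e-j-1})$. By induction, $2^ex$ comes from $\pi_t(I^{\wedge\rho(t)}\wedge X)$, and it is zero by (N).

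\textbf{Proof of the claim:}
Let $\Lambda'$ be the exterior algebra on $Q_2,Q_3,\dots$. By the usual change of rings~\cite[Section 3.1]{Ra}, the Adams spectral sequence of $BP\wedge Y$ has
\[
E_2=\Ext_{\Lambda\otimes\Lambda'}(H^*Y,\F)\cong\Ext_{\Lambda'}(\F\otimes_\Lambda H^*Y,\F).
\]
The second isomorphism holds because $H^*Y$ is free over $\Lambda$, so that $\F\otimes_\Lambda-$ takes a free resolution of $H^*Y$ to a free resolution over $\Lambda'$. The augmentation ideal of $\Lambda'$ starts in degree $7$. Hence the $i$th term of a minimal resolution starts in degree at least $7i$, and $E_2$ vanishes in filtration $i$ and stem $t$ whenever $t<6i$. In particular, it vanishes in stem $t$ for all $i\ge s$.

The Adams tower of $BP\wedge Y_{s-1}$ is a tail of that of $BP\wedge Y$. For $j\ge1$, its $E_2$-term in filtration $j$ equals that of $BP\wedge Y$ in filtration $j+s-1$ and in the same stem. So every element of positive filtration in $\pi_t(BP\wedge Y_{s-1})$ has infinite filtration. Such an element is zero, since the spectrum is connective, $2$-local and of finite type. The elements of positive filtration form precisely the image of $\pi_t(BP\wedge Y_s)$.
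\end{proof}

The second lemma lets us place the double cover in Euclidean space at the cost of only two dimensions.

\begin{lemma}\ttl{Embedding a double cover}\label{lem:embed}
Let $N\ge3$, and let $\xi\in\Omega_{2N-1}(P\times\CP^{N-1})$ be a class whose transfer maps to zero in $\Omega_{2N-1}(\CP^N)$. Then $\xi$ has a representative $M$ whose double cover $\Mt$ admits a smooth embedding $\Mt\times\R^2\to\R^{2N+1}$.
\end{lemma}

\begin{proof}
We use surgery below the middle dimension~\cite[Theorem 1.2]{Wa}. It states that a map from a compact stably framed $d$-manifold to a complex with finite skeleta can be made $\lfloor d/2\rfloor$-connected by finitely many framed surgeries in the interior. We may thus choose $M\to P\times\CP^{N-1}$ to be $(N-1)$-connected. The double cover of $P$ is contractible and the inclusion $\CP^{N-1}\subset\CP^N$ is $(2N-1)$-connected. Hence $\Mt\to\CP^N$ is $(N-1)$-connected.

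By hypothesis this map extends over a compact stably framed $2N$-manifold $V$ with $\partial V=\Mt$. After surgery, $V\to\CP^N$ is $N$-connected. Then $V$ and $\partial V$ are simply connected and the pair $(V,\partial V)$ is $(N-1)$-connected. Since $N-1\le\dim V-4$, handle trading~\cite{Wa2} gives a handle decomposition of $V$ relative to $\partial V$ with no handles of index less than $N$. Turning it upside down, we obtain a Morse function on $V$ that is constant, regular and maximal on $\partial V$, and all of whose critical points have index at most $N$.

The images of $V$ under the downward gradient flow form a decreasing family of compact sets. Their intersection $K$ is the union of the descending manifolds of the critical points, which are finitely many cells of dimension at most $N$. Thus $V$ embeds in every neighborhood of $K$.

By Hirsch's theorem~\cite{Hi}, $V\times[-1,1]$ immerses in $\R^{2N+1}$. Pairs of points of $K$ form a finite union of manifolds of dimension at most $2N$. By transversality, a small perturbation therefore makes the immersion injective on $K\times\{0\}$. An immersion that is injective on a compact set is injective on a neighborhood of that set. This neighborhood contains a copy of $V\times(-1,1)$, whose interior contains a copy of $\Mt\times\R^2$ by the collar theorem.
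\end{proof}

The last lemma shows that tame read-outs look like projections over balls of a uniform size.

\begin{lemma}\ttl{Uniform local triviality}\label{lem:tame}
Let $\{\beta_\theta\}_{\theta\in\Theta}$ be a tame family and let $Q\subset\R^n$ be a closed ball of positive radius. For every sufficiently small $\delta>0$ there are $c_1,\dots,c_J\in Q$ such that each $\beta_\theta$ is trivial over at least one of the balls $c_i+\delta B^n$.
\end{lemma}

\begin{proof}
Apply Hardt's trivialization theorem~\cite[Chapter 9]{vdD} to the continuous definable map $(\theta,z)\mapsto(\theta,\beta_\theta(z))$. It gives a finite partition of $\Theta\times\R^n$ into definable sets over each of which this map is a product. For fixed $\theta$, the slices of these sets partition $\R^n$, and $\beta_\theta$ is trivial over each slice. Let $Y_\theta$ be the union of the boundaries of the slices. The sets $Y_\theta$ form a definable family, and each has dimension less than $n$. An open ball that misses $Y_\theta$ lies in a single slice.

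We claim that there is $\delta_0>0$ such that, for every $\theta$, some open ball of radius $\delta_0$ with center in $Q$ misses $Y_\theta$. Otherwise, definable choice~\cite[Chapter 6]{vdD} gives a definable function $t\mapsto\theta(t)$ on $(0,\infty)$ such that every point of $Q$ is within $t$ of $Y_{\theta(t)}$. The definable set
\[
Y=\{(t,y)\mid t>0,\ y\in Y_{\theta(t)}\}
\]
has dimension at most $n$, while $\overline Y\setminus Y$ contains the $n$-dimensional set $\{0\}\times Q$. This contradicts the inequality $\dim(\overline Y\setminus Y)<\dim Y$, which holds for every nonempty definable set~\cite[Chapter 4]{vdD}.

For $\delta\le\delta_0/2$, it now suffices to choose $c_1,\dots,c_J\in Q$ so that every point of $Q$ is within $\delta$ of one of them.
\end{proof}

\end{document}
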